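\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\numberwithin{equation}{section}
\newcommand{\D}{\mathbb D}
\newcommand{\cR}{\mathcal R}
\newcommand{\re}{\operatorname{Re}}

\title{On the Best Directions for the Projections of Stationary Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the growth of the projections $\theta_{n,1}X_1+\dots+\theta_{n,n}X_n$ when the unit vectors $\theta_n$ are fixed first and the stationary sequence $(X_k)$, with finite variance, is chosen afterwards. Along the dyadic dimensions $n$, we construct independent random directions, with densities at most $e^{\varepsilon n}$, for which all such sequences have projections of order at most $(\log n)^{1/4+o(1)}$. For uniform directions no exponent below $1/2$ is possible. We prove that $1/4$ is optimal among independent directions with densities $e^{O(n)}$. We also prove that no delocalized directions admit a rate $o(\log\log n)$. In particular, no choice of signs gives the law of the iterated logarithm for all such sequences.
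\end{abstract}

\section{Introduction}

Let $(X_k)$ be real random variables and let $\theta_n=(\theta_{n,1},\dots,\theta_{n,n})$ be a point of the sphere $\mathbb S^{n-1}$. We are interested in the projections
$$S_n(\theta_n)=\theta_{n,1}X_1+\dots+\theta_{n,n}X_n .$$

A theme going back to Sudakov \cite{Su} and Diaconis and Freedman \cite{DF} is that a generic direction can take the place of independence. Vishakha \cite{V} proved a Marcinkiewicz--Zygmund law of this kind: under mean domination by a variable in $L^p$, $0<p<2$, the average of $|S_n(\theta_n)|^p$ over the sphere is $o(n^{1-p/2})$ in $L^1$. That paper also gives almost sure versions and rates. At $p=2$ the average equals $n^{-1}\sum_{k\le n}X_k^2$, which stays bounded for every stationary sequence with finite variance. We ask how much of this can be kept without averaging, when one well-chosen sequence of directions has to serve for all such $(X_k)$. To exclude coordinate vectors, we consider directions that are \emph{delocalized}, meaning that for some $\kappa>0$
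\begin{equation}
\max_{k\le n}|\theta_{n,k}|=O\big(n^{-1/2}(\log n)^\kappa\big).\tag{D}
\end{equation}

Weights that serve for all stationary sequences have been studied in ergodic theory. For random weights see Assani \cite{A}, Boukhari and Weber \cite{BW}, Cohen and Lin \cite{CL}, and Cohen and Cuny \cite{CC}. For deterministic ones see Durand and Schneider \cite{DS} and Fan \cite{F}. For related sums along random times, Ernst and Schneider \cite{ES} recently found the exact normalizations over the larger class of all $L^2$ contractions. The rates in this literature rest on uniform bounds for trigonometric polynomials and on the spectral theorem, with the dyadic scales estimated separately. In the most favorable case, that of Rudin--Shapiro weights and dyadic $n$ only, this method bounds $S_n(\theta_n)$ by $(\log n)^{1/2+o(1)}$. We know of no earlier delocalized directions with an exponent below $1/2$. Independent variables, on the other hand, suggest the rate $\sqrt{\log\log n}$.

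We show that neither rate is the best one. Conditioning on an event of probability at least $e^{-\varepsilon n}$ lowers the exponent to $1/4$ along the dyadic dimensions, and no independent directions with densities $e^{O(n)}$ have a smaller exponent. For all delocalized directions, every rate $o(\log\log n)$ fails.

Section \ref{S2} fixes the notation, Section \ref{S3} contains the statements, and Section \ref{S4} the proofs. Auxiliary facts are collected in the Appendix.

\section{Notations and Facts}\label{S2}

Let $\D=\{1,2,4,\dots\}$, $\mathbb T=\mathbb R/\mathbb Z$ and $e(t)=e^{2\pi\mathrm it}$. Densities on $\mathbb S^{n-1}$ are taken with respect to the uniform probability $\sigma_n$. For $\theta\in\mathbb S^{n-1}$ put $m_\theta(t)=\sum_{k=1}^n\theta_ke(kt)$, so that $\int_{\mathbb T}|m_\theta|^2=1$. Stationary means strictly stationary, so we may write $X_k=X_0\circ T^k$ with $T$ invertible and preserving a probability $P_X$.

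A \emph{rotation model} is a sequence $W_k=\Phi(u+k\alpha)$, where $\alpha\in\mathbb T^d$, $u$ is uniform on $\mathbb T^d$, and $\Phi$ is a trigonometric polynomial such that $\Phi(u+xv)=e(x)\Phi(u)$ for some $v\in\mathbb Z^d$ and all $u,x$. Our counterexamples are assembled from rotation models (see Appendix Fact \ref{glue}).

We write $a\ll b$ for $a\le Cb$. When a large parameter $J$ is present, $a\lessapprox b$ means $a\le C(\log J)^{C'}b$ with $C'$ absolute. The constants $C,c>0$ may depend on the parameters $\varepsilon$, $B$, $\kappa$ of the theorems.

\section{Main Results}\label{S3}

The first result is the construction.

\begin{theorem}\label{T1}
There is an absolute constant $C_0$ with the following property. For $0<\varepsilon\le1/4$ there are independent random directions $(\theta_n)_{n\in\D}$, with densities at most $e^{\varepsilon n}$, almost every realization of which satisfies \textup{(D)} and is such that for every stationary sequence with $EX_0^2<\infty$,
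\begin{equation}\label{rate}
\frac{S_n(\theta_n)}{(\log n)^{1/4}(\log\log n)^{C_0}}\to0\quad P_X\text{-a.s.}
\end{equation}
as $n\to\infty$ in $\D$.
\end{theorem}

Fixing a realization, and padding with zeros between consecutive dyadic dimensions, gives the following.

\begin{corollary}\label{C1}
There are deterministic $\theta_n\in\mathbb S^{n-1}$, $n\ge1$, satisfying \textup{(D)}, such that \eqref{rate} holds along all integers for every stationary sequence with finite variance.
\end{corollary}

The exponent in Theorem \ref{T1} is optimal, even for bounded sequences.

\begin{theorem}\label{T2}
Let $(\theta_n)_{n\in\D}$ be independent random directions with densities at most $e^{Bn}$, for some $B<\infty$, and let $0<\lambda_n=o((\log n)^{1/4})$. For almost every realization there is a bounded, centered, ergodic stationary sequence such that
\begin{equation}\label{div}
\limsup_{n\in\D}\frac{|S_n(\theta_n)|}{\lambda_n}=\infty\quad P_X\text{-a.s.}
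\end{equation}
\end{theorem}

\begin{remark}
For uniform directions, however they are coupled, the same conclusion holds for all $0<\lambda_n=o(\sqrt{\log n})$. This is the phenomenon of Salem and Zygmund \cite{SZ}. The Fourier transform of a standard Gaussian vector has independent values at the points $l/n$, $0<l<n/2$. Hence $\|m_{\theta_n}\|_\infty\ge\frac12\sqrt{\log n}$ with probability tending to one, and so infinitely often. Fact \ref{glue} then applies with $\Phi(x)=e(x)$.
\end{remark}

The last theorem assumes no randomness.

\begin{theorem}\label{T3}
Let $(\theta_n)_{n\in\D}$ be any directions satisfying \textup{(D)}, and let $0<\lambda_n=o(\log\log n)$. Then \eqref{div} holds for some centered, ergodic stationary sequence with finite moments of all orders.
\end{theorem}

Taking $\theta_{n,k}=a_k/\sqrt n$, we obtain:

\begin{corollary}
For every sequence of signs $(a_k)$ there is a centered, ergodic stationary sequence with finite moments of all orders such that $\limsup_n|\sum_{k\le n}a_kX_k|/\sqrt{n\log\log n}=\infty$ a.s.
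\end{corollary}

\begin{remark}
For arbitrary directions satisfying \textup{(D)}, a gap remains between Theorem \ref{T3} and Corollary \ref{C1}. We do not know whether the exponent $1/4$ is optimal in that larger class.
\end{remark}

\section{Proofs}\label{S4}

We first define the directions of Theorem \ref{T1}. Let $\mathcal C_n$ be the symmetric convex set of $x\in\mathbb R^n$ such that
\begin{equation}\label{flat}
\Big|\sum_{a\le k\le b}x_ke(kt)\Big|\le L\sqrt n\qquad(1\le a\le b\le n,\ t\in\mathbb T).
\end{equation}
By Fact \ref{vol} we can fix $L=L(\varepsilon)$ so that $\mathcal C_n$ has Gaussian measure at least $e^{-\varepsilon n}$. Put $n_j=2^{j-1}$. Let $\xi_1,\xi_2,\dots$ be independent, where $\xi_j$ is a standard Gaussian vector conditioned on $\mathcal C_{n_j}$, and put $\theta_{n_j}=\xi_j/|\xi_j|$. The operators
$$U_jf(y)=n_j^{-1/2}\sum_{k=1}^{n_j}\xi_{j,k}f(y+k)$$
and their adjoints $U_j^*$ have norm at most $L$ on $\ell^2(\mathbb Z)$.

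The main point is a bound for the interaction between two groups of scales. Let $J=2^q$ be large, and put $p=q/(q-1)$ and $r=2+1/q$. Fix $I',I\subset\{1,\dots,J\}$ with $\max I'<\min I$.

Let $V_j$ be the set of dyadic intervals $[t,t+2^{-j})\subset[0,1)$, also written $(j,t)$, and view $V=V_0\cup\dots\cup V_J$ as a binary tree. A \emph{subtree} is a subset, possibly empty, that contains the ancestors of its elements. An \emph{array} is a complex function on $V$ that vanishes on $V_j$ for $j\notin I$. Norms of arrays refer to counting measure. For an array $F$ put
$$\rho(c)=\max_j\Big(\sum_{v\in V_j,\ v\subset c}|F(v)|^r\Big)^{2/r},\qquad \Sigma=\sum_{c\in V}\rho(c).$$
The function $\rho$ increases toward the root, and $\rho\ge|F|^2$.

We use three arrays. The first is $m(j,t)=n_j^{-1/2}\sum_k\xi_{j,k}e(kt)$. It satisfies $|m|\le L$, and the map $(\xi_j)_{j\in I}\mapsto m$ is $\sqrt2$ times a linear isometry.

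Next, for real functions $g=(g_j)_{j\in I}$, with $g_j$ defined on $\{0,\dots,n_j-1\}$, put
$$\hat g(j,t)=\frac1{n_j}\sum_yg_j(y)e(ty),\qquad \cR(g)=\sum_{j\in I}\big(\sqrt J\,\|g_j\|_p^2+\|g_j\|_2^2\big).$$
The norms of $g_j$ refer to the uniform probability. By Parseval's identity, $\|\hat g\|_2^2\le2\cR(g)$.

Finally, for real functions $\gamma=(\gamma_{j,i})_{j\in I,i\in I'}$, with $\gamma_{j,i}$ supported in $\mathbb Z\cap[-2^j,2^j)$, put
$$A\gamma(j,t)=2^{-j}\sum_{0\le x<2^j}e(-tx)\sum_{i\in I'}U_i^*\gamma_{j,i}(x),\qquad
\|\gamma\|^2=\sum_{j\in I}\Big(2^{-j}\sum_{i,y}|\gamma_{j,i}(y)|^p\Big)^{2/p}.$$

\begin{lemma}\label{main}
With probability at least $1-J^{-2}$, the following holds for all $g$ and $\gamma$. If $F=A\gamma$ and $\cR(g),\|\gamma\|^2,\Sigma\le J^5$, then
$$\Big|\sum_{v\in V}m(v)\hat g(v)F(v)\Big|\lessapprox\cR(g)^{1/2}\big(\|\gamma\|+J^{-1/4}\Sigma^{1/2}\big)+J^{-1}.$$
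\end{lemma}

The proof is a chaining argument. It uses the principle that the large Fourier coefficients of a sparse function have a short description, as in Chang's lemma \cite{Ch,Lee} and in \cite{RV}. The use of uniform convexity to sum over the levels is inspired by van Handel \cite{vH}. The random subtree in Step 2 is the rounding scheme of Garg, Konjevod and Ravi \cite{GKR}.

\begin{proof}
Condition on $(\xi_i)_{i\in I'}$, so that $A$ is fixed. Let $M=3^s$ be the least power of $3$ above $J^{100}$, and put $\eta_k=3^{-k}M$ for $k\in\mathbb Z$. Tile $\mathbb C$ by half-open squares of side $\eta_k$ centered on $\eta_k(\mathbb Z+\mathrm i\mathbb Z)$, and let $Q_k(z)$ be the closure of the square containing $z$. These tilings are nested. The approximations constructed in Steps 1--3 do not depend on $m$.

\medskip\noindent\emph{Step 1: approximations.}
Let $\gamma^k$ have the least norm subject to $A\gamma^k(v)\in Q_k(F(v))$ for all $v$. Put $F^k=A\gamma^k$ and $w_k=\|\gamma^{k+s}-\gamma^{k-s}\|$. The constraint sets are convex, decrease with $k$, and contain $\gamma$. Fact \ref{uc} therefore gives
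\begin{equation}\label{w}
\sum_{k=1}^Jw_k^2\le4qs\|\gamma\|^2 .
\end{equation}

We approximate $\hat g$ only on a subtree. The set $H_k=\{c:\rho(c)>M\eta_k^2\}$ is a subtree with $|H_k|\le J^5/(M\eta_k^2)$. For a subtree $\Omega$ let
$$\Lambda_k(\Omega)=\min\{\cR(h):\hat h(v)\in Q_k(\hat g(v))\text{ for all }v\in\Omega\}.$$
This is at most $\cR(g)$, and increases with $k$ and $\Omega$. Starting from $\Omega_{-1}=\emptyset$, for $0\le k\le J$ let $\Omega_k$ maximize
$$\Lambda_k(\Omega)-\sqrt J\,\eta_k^2|\Omega|$$
among the subtrees containing $\Omega_{k-1}\cup H_k$. Write $\Lambda_k=\Lambda_k(\Omega_k)$, let $h^k$ be the corresponding minimizer, and put $G^k=\widehat{h^k}$. Since $\eta_0=M$, we have $\Omega_0=\emptyset$ and $G^0=0$.

Comparison of $\Omega_k$ with $\Omega_{k-1}\cup H_k$ gives
$$\sqrt J\,\eta_k^2\big(|\Omega_k|-|\Omega_{k-1}|-|H_k|\big)\le\Lambda_k-\Lambda_{k-1}.$$
Summing, and using $\eta_k^2=\eta_{k-1}^2/9$, we get
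\begin{equation}\label{size}
\sum_{k=1}^J\eta_k^2|\Omega_k|\ll J^{-1/2}\cR(g)+J^{-90}.
\end{equation}

Now let $\mathcal E\supset\Omega_k$ be a subtree, and let $h$ attain $\Lambda_k(\mathcal E)$. By Fact \ref{uc} and the choice of $\Omega_k$,
$$\cR(h-h^k)\le2q\sqrt J\,\eta_k^2|\mathcal E\setminus\Omega_k|.$$
We have $|\hat h-G^k|\le\|h_j-h_j^k\|_p$ on $V_j$, and $|\hat h-\hat g|\le2\eta_k$ on $\mathcal E$. So the errors $a_k=(|\hat g-G^k|-2\eta_k)_+^2$ satisfy
\begin{equation}\label{err}
\sum_j\max_{v\in\mathcal E\cap V_j}a_k(v)\le2q\eta_k^2|\mathcal E\setminus\Omega_k|,
\end{equation}
where an empty maximum is zero. In particular $a_k=0$ on $\Omega_k$. Adding a single branch to $\Omega_k$ shows that $a_k\le2q(J+1)\eta_k^2$ everywhere.

\medskip\noindent\emph{Step 2: the weighted error.}
Put
$$\mathcal B_k=\{c:\eta_k^2/M\le\rho(c)\le M\eta_k^2\},\qquad\Sigma_k=\sum_{c\in\mathcal B_k}\rho(c),\qquad\mu_k=|F|^2\,\mathbf 1\{|F|^2\ge\eta_k^2/M\}.$$
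Each node lies in $O(q)$ of the sets $\mathcal B_k$, so $\sum_k\Sigma_k\lessapprox\Sigma$. We claim that
\begin{equation}\label{tree}
\sum_va_k(v)\mu_k(v)\lessapprox\eta_k^2\Sigma_k .
\end{equation}
Since $M^{r-2}\ll1$, for $c\in\mathcal B_k$ and every $j$ we have
\begin{equation}\label{pack}
\sum_{v\in V_j,\ v\subset c}\mu_k(v)\le(\eta_k^2/M)^{1-r/2}\rho(c)^{r/2}\le M^{r-2}\rho(c)\ll\rho(c).
\end{equation}
A node $v$ that contributes to \eqref{tree} is contained in a unique maximal interval $c_0\in V\setminus\Omega_k$. As $H_k\subset\Omega_k$, the whole path from $c_0$ to $v$ lies in $\mathcal B_k$.

Fix such a $c_0$ and make the following independent random choices. Keep $c_0$. Keep a child $c\in\mathcal B_k$ of a kept node $c'$ with probability $\rho(c)/\rho(c')$. Mark each kept node $v$ with probability $\mu_k(v)/\rho(v)$. Thus a node $c\in\mathcal B_k$ contained in $c_0$ is kept with probability $\rho(c)/\rho(c_0)$ and marked with probability $\mu_k(c)/\rho(c_0)$.

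Let $\nu_j$ be the number of marked nodes in $V_j$. Given that $v\in V_j$ is marked, another node $v'\in V_j$ contained in $c_0$ is marked with probability $\mu_k(v')/\rho(c)$, where $c$ is their smallest common ancestor. Group the $v'$ by the dyadic size of $\rho(c)$. There are $O(q)$ groups. Each contributes $O(1)$, by \eqref{pack} applied to the largest ancestor $c$ that occurs in the group. Hence $E(\nu_j\mid v\text{ marked})\ll q$, and Jensen's inequality gives
$$E\max_{v\in V_j\text{ marked}}a_k(v)\ge E\sum_{v\in V_j\text{ marked}}\frac{a_k(v)}{\nu_j}\gg\frac1{q\rho(c_0)}\sum_{v\in V_j,\ v\subset c_0}a_k(v)\mu_k(v).$$
Apply \eqref{err} to the union of $\Omega_k$ and the kept nodes, and take expectations. Multiplying by $\rho(c_0)$ and summing over $c_0$ proves \eqref{tree}.

\medskip\noindent\emph{Step 3: the chain.}
The map $\Psi_k(z)=z(1-\eta_k/|z|)_+$, with $\Psi_k(0)=0$, is $1$-Lipschitz on $\mathbb C$. For $1\le k\le J$ put
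$$b_k=\Psi_k(G^k)-\Psi_{k-1}(G^{k-1}),\qquad b_k'=b_k\mathbf 1_{V\setminus H_k},\qquad\tau_k=\|b_k'F^{k+s}\|_2 .$$
By Fact \ref{uc}, $\|G^k-G^l\|_2^2\le4q(\Lambda_k-\Lambda_l)$ for $l<k$. Each $G^k$ is a sum of increments over dyadic intervals of indices, at most one of each length. It follows that $G^*=\max_k|G^k|$ satisfies $\|G^*\|_2^2\lessapprox\cR(g)$. The array $b_k$ is supported on $\{G^*>\eta_k\}$, where $|b_k|\le|G^k-G^{k-1}|+2\eta_k$. Therefore
\begin{equation}\label{b}
\sum_k\|b_k\|_2^2\lessapprox\cR(g),\qquad\|b_k\|_1\le\|b_k\|_2\|G^*\|_2/\eta_k\lessapprox J^5/\eta_k .
\end{equation}
Also $|\Psi_k(G^k)-\hat g|\le3\eta_k+\sqrt{a_k}$, so that
$$|b_k|\le12\eta_k+\sqrt{a_k}+\sqrt{a_{k-1}}\le J\eta_k .$$

The nodes with $|F|^2<\eta_{k-1}^2/M$ contribute at most $9\eta_k^2\|b_k\|_2^2/M$ to $\|b_k'F\|_2^2$. The other nodes outside $H_k$ lie in $\mathcal B_k$, and there
$$|b_kF|^2\ll\eta_k^2\rho+a_k\mu_k+a_{k-1}\mu_{k-1}.$$
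Since $\|F-F^{k+s}\|_\infty\le2\eta_k/M$, we conclude from \eqref{tree} and \eqref{b} that
\begin{equation}\label{tau}
\sum_k\tau_k^2/\eta_k^2\lessapprox\Sigma+J^{-90}.
\end{equation}
Moreover,
\begin{equation}\label{chain}
\sum_vm\hat gF=\sum_{k=1}^J\sum_vmb_k'F^{k+s}+O(J^{-1}).
\end{equation}
Indeed, replacing $\hat g$ by $\sum_kb_k=\Psi_J(G^J)$ costs at most $LJ\eta_J|V|^{1/2}\|F\|_2$, which is exponentially small in $J$. For each $k$, removing $H_k$ costs at most $LJ\eta_k|H_k|^{1/2}\|F\|_2\le LJ^6M^{-1/2}$. Replacing $F$ by $F^{k+s}$ then costs $\lessapprox J^5/M$, by \eqref{b}.

\medskip\noindent\emph{Step 4: counting.}
Put $N_k=|\Omega_k|+\lfloor6J^6/(M\eta_k)^2\rfloor$. If $N_k=0$ then $b_k=0$. By \eqref{size},
\begin{equation}\label{N}
\sum_k\eta_k^2N_k\ll J^{-1/2}\cR(g)+J^{-90}.
\end{equation}
Fix $k$ and $N\ge1$. We claim that at most $e^{CqN}$ pairs $(b_k',\gamma^{k-s})$ arise from the admissible $(g,\gamma)$ with $N_k=N$.

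Such a pair is determined by $\Omega_k$, its subsets $\Omega_{k-1}$ and $H_k$, the squares $Q_k(\hat g(v))$ for $v\in\Omega_k$, and the squares $Q_{k-s}(F(v))$ for $v\in V$. There are at most $C^N$ choices for the three subtrees. At a node of $\Omega_k$ with $|\hat g|\le M\eta_k$ there are $O(M^2)$ choices for $Q_k(\hat g)$. At a node with $|F|<M\eta_k/2$ we have $Q_{k-s}(F)=Q_{k-s}(0)$. By the bounds on $\|\hat g\|_2$ and $\|F\|_2$, at most $6J^5/(M\eta_k)^2$ squares remain, and hence at most $N/J$. For each of them there are at most $e^{CJ}$ choices of node and value. This proves the claim.

\medskip\noindent\emph{Step 5: concentration.}
By Fact \ref{conc}, every fixed array $z$ satisfies $(E|\sum_vmz|^q)^{1/q}\ll\sqrt q\,\|z\|_2$. By \eqref{flat} we can write
$$A\gamma(j,t)=2^{-j}\sum_{i,y}\gamma_{j,i}(y)\alpha_{j,i,y}(t),\qquad|\alpha_{j,i,y}(t)|\le L .$$
For a fixed array $b$, the H\"older and Cauchy--Schwarz inequalities now give
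\begin{align*}
E\sup_{\|\gamma\|\le1}\Big|\sum_vmb\,A\gamma\Big|^2
&\le\sum_{j\in I}\Big(2^{-j}\sum_{i,y}E\Big|\sum_tm(j,t)b(j,t)\alpha_{j,i,y}(t)\Big|^q\Big)^{2/q}\\
&\ll q(2J)^{2/q}\|b\|_2^2\ll q\|b\|_2^2 .
\end{align*}
Take a pair $(b,\gamma^-)$ counted in Step 4, and $w,\tau\in\{2^l:l\in\mathbb Z,\ |l|\le3J\}$. Put
$$Y=\sup\Big\{\Big|\sum_vmb\,A\gamma'\Big|:\ \|\gamma'-\gamma^-\|\le w,\ \|b\,A\gamma'\|_2\le\tau\Big\},$$
with $\sup\emptyset=0$. Subtracting one fixed admissible $\gamma'$ shows that $EY\ll\tau+\sqrt q\,w\|b\|_2$. Also, $Y$ is a $\sqrt2\tau$-Lipschitz function of $(\xi_j)_{j\in I}$. Apply Fact \ref{conc} with deviation $C_1\tau\sqrt{qN}$, where $C_1$ is large, and take a union bound over $k$, $N$, the pairs, $w$ and $\tau$. With probability at least $1-J^{-2}$, all these variables satisfy
$$Y\lessapprox w\|b\|_2+\tau\sqrt N .$$

On this event take $\gamma'=\gamma^{k+s}$, and round $w_k$ and $\tau_k$ up to the allowed values. Since $N_k\ll9^J$, the rounding costs a factor $2$ and an exponentially small error. The double sum in \eqref{chain} is therefore
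$$\lessapprox\sum_k\big(w_k\|b_k\|_2+\tau_k\sqrt{N_k}\big)+J^{-1}.$$
The lemma follows from the Cauchy--Schwarz inequality with \eqref{w}, \eqref{b}, \eqref{tau} and \eqref{N}.
\end{proof}

\begin{proof}[Proof of \textup{Theorem \ref{T1}}]
The density bound holds by construction. A $\chi_n^2$ variable is at most $n/4$ with probability at most $e^{-0.3n}$. Since $\varepsilon\le1/4$, almost surely $|\xi_j|\ge\sqrt{n_j}/2$ for large $j$. By Fact \ref{conc}, also $\max_k|\xi_{j,k}|\le3\sqrt{\log n_j}$ for large $j$. This gives (D).

Bisect $\{1,\dots,J\}$ repeatedly, which produces $J-1$ pairs $(I',I)$ of sibling intervals. By the Borel--Cantelli lemma, almost surely the conclusion of Lemma \ref{main} holds for all these pairs and all large $J=2^q$. Fix a realization with these properties. It does not depend on the stationary sequence.

For a function $f$ on the space of $(X_k)$ write $f(y)=f\circ T^y$. Then $U_j$ acts on $L^2(P_X)$, with norm at most $L$ by the spectral theorem. Let $g_j$ be the sign of $U_jX_0$ on the event that $\max_{i\le J}|U_iX_0|$ is first attained at $j$, and zero elsewhere. Put
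$$f_I=\sum_{j\in I}U_j^*g_j,\qquad\Delta_I=\sum_{j\in I}E|g_j| .$$
Then $\sum_j|g_j|\le1$ and $E\max_{j\le J}|U_jX_0|=\langle X_0,f_{\{1,\dots,J\}}\rangle$. We claim that siblings satisfy
\begin{equation}\label{bil}
|\langle f_{I'},f_I\rangle|\lessapprox\Delta_I^{1/2}\big(|I|^{1/2}+J^{1/4}\|f_{I'}\|_2\big)+J^{-1}.
\end{equation}

Write $f=f_{I'}$ and put
$$D_j=\frac1{n_j}\sum_{0\le y<n_j}g_j(y)U_jf(y),\qquad\delta_j=\frac1{n_j}\sum_{0\le y<n_j}|g_j(y)| .$$
By stationarity, $\langle f,f_I\rangle=E\sum_{j\in I}D_j$. Call $j$ \emph{dense} if $\delta_j>J^{-1/2}$. This depends on the sample point.

Let $f^*=\sup_N\big((2N+1)^{-1}\sum_{|x|\le N}f(x)^2\big)^{1/2}$. For dense $j$,
$$|D_j|\le L\delta_j^{1/2}\Big(\frac1{n_j}\sum_{0\le x<2^j}f(x)^2\Big)^{1/2}\ll\frac{J^{1/4}}{n_j}\sum_{0\le y<n_j}|g_j(y)|f^*(y).$$
By the maximal ergodic theorem \cite{K}, the dense indices contribute at most a constant times
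$$J^{1/4}E\Big[f^*\sum_{j\in I}|g_j|\Big]\ll J^{1/4}\int_0^\infty\min\big(\Delta_I,\|f\|_2^2/u^2\big)\,du\ll J^{1/4}\Delta_I^{1/2}\|f\|_2 .$$

For the other indices we apply Lemma \ref{main} at each sample point. Let $\tilde g_j$ be the restriction of $y\mapsto g_j(y)$ to $[0,n_j)$ if $j$ is not dense, and zero otherwise. For $j$ not dense, $\sqrt J\|\tilde g_j\|_p^2\le\sqrt J\delta_j^{2-2/q}\le2\delta_j$. Hence $\cR(\tilde g)\le3\sum_{j\in I}\delta_j$. Let $\gamma_{j,i}$ be the restriction of $g_i$ to $[-2^j,2^j)$. Then $\|\gamma\|^2\le4|I|$. Since $i<j$ for $i\in I'$ and $j\in I$, the array $F=A\gamma$ is
$$F(j,t)=2^{-j}\sum_{0\le x<2^j}f(x)e(-tx).$$
The norm bound for $U_i^*$ gives $\Sigma\le(J+1)\|F\|_2^2\le2L^2J^3(J+1)\le J^5$. By Fourier inversion, the sum of $D_j$ over the indices that are not dense equals $\sum_vm\hat{\tilde g}F$. So \eqref{bil} follows from the lemma and the Cauchy--Schwarz inequality, once we show that
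\begin{equation}\label{ES}
E\Sigma\lessapprox J\|f\|_2^2 .
\end{equation}

For $c=(i,t_c)\in V_i$ and $l\ge0$ put
$$\phi_{c,l}=2^{-i}\sum_{0\le z<2^i}f(z)(z2^{-i})^le(-t_cz).$$
Parseval's identity gives $\sum_{c\in V_i}\|\phi_{c,l}\|_2^2\le\|f\|_2^2$. A node of $V_j$, $j\in I$, contained in $c$ has $t=t_c+u2^{-i}$ with $u\in2^{i-j}\mathbb Z\cap[0,1)$. Writing $x=2^in+z$ and expanding $e(-uz2^{-i})$, we get
$$F(j,t)=\sum_{l\ge0}\frac{(-2\pi\mathrm iu)^l}{l!}\,2^{i-j}\sum_{0\le n<2^{j-i}}e(-un)\,\phi_{c,l}(2^in).$$
The Hausdorff--Young inequality, with the conjugate exponent $r'=2-1/(q+1)$, yields
$$\rho(c)^{1/2}\le\sum_{l\ge0}\frac{(2\pi)^l}{l!}\sup_N\Big(\frac1N\sum_{0\le n<N}|\phi_{c,l}(2^in)|^{r'}\Big)^{1/r'}.$$
The ergodic maximal operator of $T^{2^i}$ has norm $O(q)$ on $L^{2/r'}$ \cite{K}. By Minkowski's inequality, $\sum_{c\in V_i}E\rho(c)\lessapprox\|f\|_2^2$. Summing over $i$ proves \eqref{ES}, and hence \eqref{bil}.

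Let $Z_l^2$ be the sum of $\|f_I\|_2^2$ over the intervals of length $2^l$ in the bisection. Then $Z_0\le L$. Summing \eqref{bil} over the pairs of that length, we obtain
$$Z_{l+1}^2-Z_l^2\lessapprox J^{1/2}+J^{1/4}Z_l\qquad(0\le l<q).$$
Therefore $\max_lZ_l\lessapprox J^{1/4}$. So, for an absolute constant $C'$,
$$E\max_{j\le J}|U_jX_0|\ll q^{C'}J^{1/4}\|X_0\|_2 .$$
Divide by $q^{C'+2}J^{1/4}$ and sum over $q$. The resulting series converges a.s., so its terms tend to zero. Since $|S_{n_j}(\theta_{n_j})|\le2|U_jX_0|$ for large $j$, this gives \eqref{rate} with $C_0=C'+2$.
\end{proof}

\begin{proof}[Proof of \textup{Theorem \ref{T2}}]
We choose a progression of $K$ frequencies on which $K$ of the polynomials $m_{\theta_n}$ correlate with prescribed patterns. This is possible when $\log n$ is of order $K^2$, and it produces projections of order $\sqrt K$.

A \emph{random step function of order $n$} is constant on the $4n$ arcs of length $1/(4n)$ centered at the points $a/(4n)$. Its values $\psi^{(a)}$ are independent and uniform on $[-1,1]$. We first find $\eta=\eta(B)>0$ such that every set $\mathcal U$ of such functions with probability at least $1/2$ satisfies
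\begin{equation}\label{san}
\sigma_n\Big\{\theta:\ \sup_{\psi\in\mathcal U}\Big|\int\psi m_\theta\Big|\le\eta\Big\}\le e^{-(B+1)n}.
\end{equation}
We have $\re\int\psi m_\theta=\langle\theta,u(\psi)\rangle$, where
$$u(\psi)_k=\frac{\sin(\pi k/4n)}{\pi k}\sum_a\psi^{(a)}\cos\frac{2\pi ka}{4n},\qquad1\le k\le n .$$
If the values were standard Gaussian, these coordinates would be independent Gaussians with variances of order $1/n$. The uniform law on $[-1,1]^{4n}$ is at most $C^n$ times the Gaussian law. Thus $u(\psi)$ has Lebesgue density at most $(Cn)^{n/2}$. So the closed symmetric convex hull $\mathcal K$ of $u(\mathcal U)$ has volume at least $c^n|B_2^n|$, where $B_2^n$ is the Euclidean unit ball. The Blaschke--Santal\'o inequality \cite{P} states that $|\mathcal K||\mathcal K^\circ|\le|B_2^n|^2$. The set in \eqref{san} lies in $\eta\mathcal K^\circ$, together with the segments joining its points to the origin. Its measure is therefore at most $(\eta/c)^n$, which proves \eqref{san} for small $\eta$.

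Let $K$ be a large power of $2$. In this proof put $n_j=2^{10K^2+j}$ and $m_j=m_{\theta_{n_j}}$ for $1\le j\le K$. The Rudin--Shapiro signs $r_0,\dots,r_{K-1}$ satisfy $|\sum_lr_le(ly)|\le\sqrt{2K}$ for all $y$ \cite{R}. Put $\beta_{j,l}=r_l\cos(2\pi lj/K)$. Take independent random step functions $\psi_j$ of orders $n_j$, and form the Riesz product
$$R(s,t,\omega)=\prod_{j=1}^K\prod_{l=0}^{K-1}\big(1+\omega_j\beta_{j,l}\psi_j(s+lt)\big)$$
on $\mathbb T^2\times\{\pm1\}^K$, which carries the uniform probability. Under the measure with density $R$, the pair $(x,\omega)=(s+lt,\omega)$ has density $\Pi_lZ_l$, where
$$\Pi_l=\prod_j\big(1+\omega_j\beta_{j,l}\psi_j(x)\big),\qquad Z_l=\int\prod_j\prod_{l'\ne l}\big(1+\omega_j\beta_{j,l'}\psi_j(x+(l'-l)t)\big)\,dt .$$
Outside a set of $(t,t')$ of measure $O(K^2/n_1)$, the points $x+(l'-l)t$ and $x+(l'-l)t'$, $l'\ne l$, are more than $1/n_1$ apart. The values of the $\psi_j$ at these points are then independent and centered. Hence $E_\psi(Z_l-1)^2\ll4^{K^2}K^2/n_1$. For large $K$, the variable $Y=\sum_l\|Z_l-1\|_2^2$ thus has $E_\psi Y<2^{-7K^2}$.

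Now choose $\psi_1,\dots,\psi_K$ one at a time so that
$$E_\psi(Y\mid\psi_1,\dots,\psi_j)<2^{j-7K^2},\qquad\Big|\int\psi_jm_j\Big|>\eta .$$
By Markov's inequality, the first condition defines a set of $\psi_j$ of probability at least $1/2$. This set depends only on the earlier directions. Both conditions are open, so the choice can be made measurably among functions with rational values. By \eqref{san} and independence, step $j$ fails with probability at most $e^{-n_j}$. So almost surely all the steps succeed for every large $K$, and then $Y\le2^{-6K^2}$.

Normalize $R$ to a probability $P_R$. Since $\Pi_l\le2^K$, the density of $(s+lt,\omega)$ is within $o(1)$ of $\Pi_l$ in $L^2$. As $\|m_j\|_2=1$, we get, uniformly in $j$ and $l$,
$$E_R[\omega_jm_j(s+lt)]=\beta_{j,l}\int\psi_jm_j+o(1),\qquad E_R\big(|m_j(s+lt)|-16/\eta\big)_+\le\eta/16+o(1).$$
Put $\Gamma_j(y)=K^{-1}\sum_lr_le(ly)m_j(s+lt)$. For $|y-j/K|\le1/(8\pi K)$ we have
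$$\re\frac1K\sum_l\cos(2\pi lj/K)e(ly)\ge\frac14,$$
and therefore $E_R|\Gamma_j(y)|\ge\eta/4-o(1)$. By convexity, $E_R(|\Gamma_j(y)|-16/\eta)_+\le\eta/16+o(1)$. Together these give, for large $K$,
$$P_R(|\Gamma_j(y)|>\eta/16)\ge\eta^2/256 .$$
The $K$ arcs of admissible $y$ are disjoint and have total length $1/(4\pi)$. By Fubini's theorem there is a pair $(s,t)$ for which $\max_j|\Gamma_j|>\eta/16$ on a set of measure at least $\eta^2/(1024\pi)$.

Consider the rotation model with $\alpha=(s,t)$ and $\Phi(x,y)=K^{-1/2}e(x)\sum_lr_le(ly)$. It is bounded by $\sqrt2$, and its projection on $\theta_{n_j}$ has modulus $\sqrt K|\Gamma_j(y)|$. Since $\max_j\lambda_{n_j}=o(\sqrt K)$, Fact \ref{glue} completes the proof.
\end{proof}

\begin{proof}[Proof of \textup{Theorem \ref{T3}}]
Let $K$ be large. In this proof put $n_i=2^{K(K+i)}$ for $0\le i\le K$, and $m_i=m_{\theta_{n_i}}$ for $1\le i\le K$. Then $\log\log n_i$ is of order $\log K$. By Fact \ref{glue}, it suffices to find a rotation model, with each moment bounded independently of $K$, whose largest projection on the $\theta_{n_i}$ exceeds $c\log K$ in modulus with probability at least $c$. If some $\|m_i\|_\infty>\log K$, the model $\Phi(x)=e(x)$ with a suitable $\alpha$ does this. So assume that all $\|m_i\|_\infty\le\log K$.

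Put $\mu_i=\re m_i$. Let $\mu_i''$ be its de la Vall\'ee Poussin mean that preserves the frequencies up to $4n_{i-1}$ and removes those above $8n_{i-1}$, and let $\mu_i'=\mu_i-\mu_i''$. By (D), $\|\mu_i''\|_2\le2^{-K/4}$. Also $\|\mu_i'\|_2\le1$ and $|\mu_i'|\le4\log K$. The frequencies of $\mu_i'$ have modulus in $(4n_{i-1},n_i]$, so every nonempty product of distinct $\mu_i'$ has integral zero. Using $e^{ax}\le\cosh a+x\sinh a$ for $|x|\le1$, we obtain for real $z_i$
\begin{equation}\label{sub}
\int\exp\Big(\sum_iz_i\mu_i'\Big)\le\exp\Big(8(\log K)^2\sum_iz_i^2\Big).
\end{equation}

Since $\int\mu_i^2=1/2$, there is $h\in\{\frac12,1,2,\dots\}$ such that the average over $i$ of the measure of $\{|\mu_i|\ge h\}$ is at least $1/(64h^3)$. Necessarily $h\le\log K$. Changing the sign of all the directions if needed, we may assume that the average measure of $\{\mu_i\ge h\}$ is at least $1/(128h^3)$. Let $d$ be the largest integer with $(128h^3)^d\le K^{0.1}$. Then $4^d\le K^{0.05}$ and $hd\gg\log K$.

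Let $s_1,\dots,s_d,t$ be independent and uniform on $\mathbb T$. For $A\subset[d]=\{1,\dots,d\}$ put
$$I_A=\{i:\mu_i(s_a+t)\ge h\text{ for all }a\in A\}.$$
By Jensen's inequality, $E|I_{[d]}|\ge K^{0.9}$. So the event $\{|I_{[d]}|\ge K^{0.9}/2\}$ has probability at least $K^{-0.1}/2$. Condition on this event, and write $E'$ for the resulting expectation. Note that $I_A\supset I_{[d]}$ for all $A$.

Given $s=(s_a)$ and $t$, choose an index $i(A,B)$ uniformly in $I_A$, independently for all $A,B\subset[d]$. For $b\in[d]$, let $\mathcal G_b$ be the $\sigma$-field generated by $s$ and the indices $i(A,B)$ with $b\in B$. Given all the choices so far, draw $t_b$ from the conditional law of $t$ given $\mathcal G_b$. We claim that, uniformly in $a,b,A,B$,
\begin{equation}\label{onoff}
E'\mu_{i(A,B)}(s_a+t_b)\quad\text{is}\quad\begin{cases}\text{at least }h&\text{if }a\in A\text{ and }b\in B,\\ o(1)&\text{otherwise.}\end{cases}
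\end{equation}

If $b\in B$, then $(s,i(A,B),t_b)$ has the law of $(s,i(A,B),t)$. This gives the first case. In the second case we may replace $\mu_i$ by $\mu_i'$. Indeed, $s_a+t_b$ has density at most $2K^{0.1}$, so $E'\sum_i|\mu_i''(s_a+t_b)|=o(1)$.

Suppose that $b\in B$ and $a\notin A$. The expectation is then that of $|I_A|^{-1}\sum_{i\in I_A}\mu_i'(s_a+t)$. Before conditioning, $s_a+t$ is uniform and independent of $I_A$. By orthogonality, the second moment of this average on the event $\{|I_A|\ge K^{0.9}/2\}$ is at most $2K^{-0.9}$. After conditioning it is at most $4K^{-0.8}$.

Suppose that $b\notin B$, and put $\beta_i=E'(\mu_i'(s_a+t)\mid\mathcal G_b)$. The expectation is $E'\beta_{i(A,B)}$. Given $\mathcal G_b$ and $t$, the index $i(A,B)$ is still uniform on $I_A$. Hence
$$|E'\beta_{i(A,B)}|^2\le2K^{-0.9}E'|\beta|^2 .$$
For fixed $s$, the vector $\beta$ takes at most $K^{4^d}$ values. Put $z=1/(16(\log K)^2)$ and apply \eqref{sub} to $z\beta$ for each of these values. This gives
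$$E'\exp\Big(z\sum_i\beta_i\mu_i'(s_a+t)-\frac z2|\beta|^2\Big)\le2K^{0.1}K^{4^d}.$$
The exponent has mean $\frac z2E'|\beta|^2$. By Jensen's inequality, $E'|\beta|^2\ll K^{0.05}(\log K)^3$, which proves \eqref{onoff}.

Now take $\alpha=(s_1,\dots,s_d,t_1,\dots,t_d)$ and $\Phi(x,y)=d^{-1}\sum_{a,b}e(x_a)e(y_b)$. By Khintchine's inequality, each moment of $\Phi$ is bounded independently of $d$. The projections of this model are
$$\Gamma_i=\frac1d\sum_{a,b}m_i(s_a+t_b)e(x_a)e(y_b).$$
Put $A=\{a:\cos2\pi x_a>0\}$ and $B=\{b:\cos2\pi y_b>0\}$. Given these sets, $e(x_a)$ has mean $2/\pi$ if $a\in A$ and $-2/\pi$ otherwise, and similarly for $e(y_b)$. By \eqref{onoff},
$$E'E_{x,y}\re\Gamma_{i(A,B)}\ge\frac{4d}{\pi^2}\Big(\frac h4-o(1)\Big)\gg\log K .$$
So $E_{x,y}\max_i|\Gamma_i|\gg\log K$ for some $\alpha$. By Kahane's inequality \cite{LT}, the $L^1$ and $L^2$ norms of a sum $\sum_ae(x_a)v_a$ with coefficients in a Banach space are comparable up to an absolute constant. Applied in $y$ and then in $x$, it gives the same comparison for $\max_i|\Gamma_i|$. The Paley--Zygmund inequality now gives the required probability bound.
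\end{proof}

\section{Appendix}

The first fact is a volume argument in the manner of Gluskin \cite{G}.

\begin{fact}\label{vol}
For $L>4$, the set $\mathcal C_n$ has standard Gaussian measure at least $(1-16/L^2)^{16n}$.
\end{fact}

\begin{proof}
For fixed $t$, consider the symmetric convex set on which $\max_b|\sum_{k\le b}x_ke(kt)|\le L\sqrt n/4$. By Kolmogorov's inequality its measure is at least $1-16/L^2$. By the Gaussian correlation inequality \cite{Ro}, the measure of an intersection of closed symmetric convex sets is at least the product of their measures. Intersect over the $16n$ points $t=l/(16n)$. By Bernstein's inequality, the supremum of a trigonometric polynomial of degree at most $n$ is at most twice its maximum on these points. So the intersection lies in $\mathcal C_n$.
\end{proof}

\begin{fact}\label{conc}
Let $\xi$ be a standard Gaussian vector conditioned on a symmetric convex body. Then $\xi$ is centered, and $P(\phi(\xi)>E\phi(\xi)+u)\le e^{-u^2/2}$ for every $1$-Lipschitz $\phi$ and $u>0$.
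\end{fact}

\begin{proof}
The law of $\xi$ is symmetric. By Caffarelli's theorem \cite{Ca}, it is the image of the standard Gaussian measure under a $1$-Lipschitz map, so Gaussian concentration applies.
\end{proof}

\begin{fact}\label{uc}
Let $q\ge2$ and $p=q/(q-1)$. Let $\mathcal N(x)$ be a sum of squares of $L^p$ or $L^2$ norms of linear images of $x$. If $x$ minimizes $\mathcal N$ on a convex set containing $y$, then $\mathcal N(y-x)\le2q(\mathcal N(y)-\mathcal N(x))$.
\end{fact}

\begin{proof}
The inequality of Ball, Carlen and Lieb \cite{BCL}, applied to each term, gives
$$\mathcal N\Big(\frac{x+y}2\Big)+\frac{p-1}4\mathcal N(y-x)\le\frac{\mathcal N(x)+\mathcal N(y)}2 .$$
The first term is at least $\mathcal N(x)$.
\end{proof}

\begin{fact}\label{glue}
Fix directions $\theta_n$ and numbers $\lambda_n>0$. Let $W^1,W^2,\dots$ be rotation models with $\sup_\nu\|\Phi_\nu\|_2<\infty$, and let $\D_\nu\subset\D$ be finite sets with $\min\D_\nu\to\infty$. Suppose that for some $c>0$ and all $\nu$,
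$$P\Big(\max_{n\in\D_\nu}\frac1{\lambda_n}\Big|\sum_{k\le n}\theta_{n,k}W^\nu_k\Big|>8^\nu\Big)>c .$$
Then \eqref{div} holds for a centered, ergodic stationary sequence with $\|X_0\|_a\le\sup_\nu\|\Phi_\nu\|_a$ for all $1\le a\le\infty$.
\end{fact}

\begin{proof}
The hypothesis is an open condition on each rotation vector $\alpha_\nu$. We may therefore assume that $1$ and all the coordinates of these vectors are rationally independent. Take the models independent, and put $X_k=\sum_\nu2^{-\nu}\re W_k^\nu$. This sequence is a function of an ergodic rotation of the infinite torus. It is centered and satisfies the norm bounds.

By the definition of a rotation model, the law of $(X_k)$ is unchanged if each $W^\nu$ is multiplied by an independent uniform point $\zeta_\nu$ of the unit circle. We do so. The events $E_\nu$ in the hypothesis are independent, so infinitely many of them occur a.s. On $E_\nu$, choose $n$ attaining the maximum, and condition on everything except $\zeta_\nu$. Then $S_n(\theta_n)/\lambda_n=\re(\zeta_\nu z)+z'$, where $z,z'$ are fixed and $|z|>4^\nu$. The probability that this has modulus at most $2^\nu$ is $O(2^{-\nu/2})$. The Borel--Cantelli lemma gives \eqref{div}.
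\end{proof}

\begin{thebibliography}{99}
\bibitem{A} I. Assani, \emph{A weighted pointwise ergodic theorem}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{34} (1998), 139--150.
\bibitem{BCL} K. Ball, E. Carlen, and E. Lieb, \emph{Sharp uniform convexity and smoothness inequalities for trace norms}, Invent. Math. \textbf{115} (1994), 463--482.
\bibitem{BW} F. Boukhari and M. Weber, \emph{Almost sure convergence of weighted series of contractions}, Illinois J. Math. \textbf{46} (2002), 1--21.
\bibitem{Ca} L. Caffarelli, \emph{Monotonicity properties of optimal transportation and the FKG and related inequalities}, Comm. Math. Phys. \textbf{214} (2000), 547--563.
\bibitem{Ch} M.-C. Chang, \emph{A polynomial bound in Freiman's theorem}, Duke Math. J. \textbf{113} (2002), 399--419.
\bibitem{CC} G. Cohen and C. Cuny, \emph{On random almost periodic trigonometric polynomials and applications to ergodic theory}, Ann. Probab. \textbf{34} (2006), 39--79.
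\bibitem{CL} G. Cohen and M. Lin, \emph{Extensions of the Menchoff--Rademacher theorem with applications to ergodic theory}, Israel J. Math. \textbf{148} (2005), 41--86.
\bibitem{DF} P. Diaconis and D. Freedman, \emph{Asymptotics of graphical projection pursuit}, Ann. Statist. \textbf{12} (1984), 793--815.
\bibitem{DS} F. Durand and D. Schneider, \emph{Ergodic averages with deterministic weights}, Ann. Inst. Fourier \textbf{52} (2002), 561--583.
\bibitem{ES} R. Ernst and D. Schneider, \emph{Almost sure rates for ergodic averages along random and lacunary sequences: local versus global spectral conditions}, arXiv:2612.24099.
\bibitem{F} A.-H. Fan, \emph{Weighted Birkhoff ergodic theorem with oscillating weights}, arXiv:1705.02501.
\bibitem{GKR} N. Garg, G. Konjevod, and R. Ravi, \emph{A polylogarithmic approximation algorithm for the group Steiner tree problem}, J. Algorithms \textbf{37} (2000), 66--84.
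\bibitem{G} E. Gluskin, \emph{Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces}, Math. USSR-Sb. \textbf{64} (1989), 85--96.
\bibitem{vH} R. van Handel, \emph{Chaining, interpolation, and convexity}, J. Eur. Math. Soc. \textbf{20} (2018), 2413--2435.
\bibitem{K} U. Krengel, \emph{Ergodic theorems}, de Gruyter, 1985.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach spaces}, Springer, 1991.
\bibitem{Lee} J. R. Lee, \emph{Covering the large spectrum and generalized Riesz products}, SIAM J. Discrete Math. \textbf{31} (2017), 562--572.
\bibitem{P} G. Pisier, \emph{The volume of convex bodies and Banach space geometry}, Cambridge University Press, 1989.
\bibitem{Ro} T. Royen, \emph{A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions}, Far East J. Theor. Stat. \textbf{48} (2014), 139--145.
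\bibitem{RV} M. Rudelson and R. Vershynin, \emph{On sparse reconstruction from Fourier and Gaussian measurements}, Comm. Pure Appl. Math. \textbf{61} (2008), 1025--1045.
\bibitem{R} W. Rudin, \emph{Some theorems on Fourier coefficients}, Proc. Amer. Math. Soc. \textbf{10} (1959), 855--859.
\bibitem{SZ} R. Salem and A. Zygmund, \emph{Some properties of trigonometric series whose terms have random signs}, Acta Math. \textbf{91} (1954), 245--301.
\bibitem{Su} V. N. Sudakov, \emph{Typical distributions of linear functionals in finite-dimensional spaces of higher dimension}, Sov. Math. Dokl. \textbf{19} (1978), 1578--1582.
\bibitem{V} Vishakha, \emph{On the law of large numbers and convergence rates for the random projections}, arXiv preprint, January 2025.
\end{thebibliography}

\end{document}
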